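\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\fB}{\mathfrak B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniform Nystr\"om Approximation on Manifolds\\ from a Single Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

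\begin{document}
\maketitle

\begin{abstract}
Operators on the tangent spaces of a manifold are usually needed at many points, and it is economical to approximate all of them from one transported sketch. The error bound of Nie et al.\ for the Riemannian Nystr\"om approximation concerns one point, chosen independently of the sketch. We control the largest error over a whole operator field that depends polynomially, with degree $D\ge2$, on $m$ parameters. The operator-norm error at each point is divided by the sum of the eigenvalues beyond the $k$th at that point. For a Haar--Grassmann sketch of size $\ell=k+p$, the expected supremum of this ratio admits a bound depending only on $\ell,p,m,D$ if and only if $p\ge m+2$. When $p\gg m\log(\ell D)$, the bound is $(1+o(1))(\sqrt\ell-\sqrt k)^{-2}$, whose constant cannot be lowered even at a single point. The estimates do not involve the dimension of the manifold, and they require no compactness, Lipschitz constant or spectral gap. The same constant is attained with high probability by sign and sparse sketches.
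\end{abstract}

\section{Introduction}

Algorithms on a Riemannian manifold $(\mathcal M,g)$ spend much of their time on self-adjoint positive semidefinite (PSD) operators
\[
\cH_x:\mathrm T_x\mathcal M\to\mathrm T_x\mathcal M,\qquad x\in\mathcal M .
\]
Hessians of geodesically convex functions are one example, and covariance operators of manifold-valued data are another. In both cases the base point moves during the computation, so that the object of interest is a field of operators.

Nie, Gao, Han, Jawanpuria, Mishra and Wen~\cite{Nie} introduced the Riemannian Nystr\"om approximation $\widehat\cH_x$, which is built from the action of $\cH_x$ on an $\ell$-dimensional subspace. Write $\ell=k+p$ and $T_k(\cH_x)=\sum_{j>k}\lambda_j(\cH_x)$. Their main theorem states that, under a Haar--Grassmann sketching condition and for $2\le p\le\ell-2$,
\begin{equation}\label{eq:source}
\E\|\cH_x-\widehat\cH_x\|\le\Big(1+\frac{2\rho_{\rm HS}\,k}{p-1}\Big)\lambda_{k+1}(\cH_x)+\frac{2C_0\rho_{\rm op}\,\ell}{p^2-1}\,T_k(\cH_x).
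\end{equation}
Here $\rho_{\rm HS},\rho_{\rm op}\ge1$ are inverse moments of the sketch, and the proof gives $C_0=3e^2+1$. They also show that isometric transport preserves the sketching condition. Thus \eqref{eq:source} holds at any other point that is chosen independently of the sketch.

A single operator has been studied extensively. The Gaussian version of \eqref{eq:source}, with $2e^2$ in place of $2C_0\rho_{\rm op}$, is due to Frangella, Tropp and Udell~\cite{FTU} and builds on~\cite{HMT}. Witten and Cand\`es~\cite{WC} found the factor $(\sqrt\ell-\sqrt k)^{-1}$ in the worst-case spectral error of the randomized SVD. The error is also the squared radius of a random section of an ellipsoid, which is estimated in~\cite{HKNPU}. Epperly and Webber~\cite{EW} recently obtained sharp bounds in the trace norm, and non-Gaussian sketches are treated in~\cite{SM,LW}.

Less is known for families. Kressner and Lam~\cite{KL} use one Gaussian sketch for a parameter-dependent matrix. Their main estimates concern the Frobenius error in the $L^2$ sense over a compact parameter set. Embedding theorems for manifolds and varieties~\cite{BW,ZK} are uniform, but they preserve the lengths of vectors, whereas the Nystr\"om error involves a pseudoinverse and need not be continuous in the operator. This leaves the following question: how many additional sketch vectors make one sketch accurate at all points simultaneously, including points selected after the sketch has been seen?

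\subsection{Main contributions}
We answer this question for fields $(\cH_x)_{x\in\cX}$ that are polynomial of degree $D$ in $m$ parameters, up to transport and scaling. Let
\begin{equation}\label{eq:Z}
Z_p:=\sup\Big\{\frac{\|\cH_x-\widehat\cH_x\|}{T_k(\cH_x)}:\ x\in\cX,\ T_k(\cH_x)>0\Big\},\qquad k=\ell-p,
\end{equation}
where all approximations come from the same sketch.

Our main result is Theorem~\ref{thm:main}. Under Haar--Grassmann sketching,
\begin{equation}\label{eq:main}
\E Z_p\le\Big(1+C\sqrt{\frac{m\log(\ell D)}{p}}\Big)\frac1{(\sqrt\ell-\sqrt k)^2}
\qquad\text{if } p\ge Cm\log(\ell D),
\end{equation}
and $\E Z_p$ has a dimension-free bound as soon as $p\ge m+2$. In comparison with \eqref{eq:source}, the supremum over $x$ is inside the expectation and the term in $\lambda_{k+1}$ is absent. Moreover, $(\sqrt\ell-\sqrt k)^{-2}$ lies between $\ell/p^2$ and $4\ell/p^2$, while the coefficient of $T_k$ in \eqref{eq:source} exceeds $46\ell/p^2$. For a single point, Proposition~\ref{prop:smallp} completes the comparison by improving \eqref{eq:source} for every $p\ge2$.

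Theorem~\ref{thm:uniform} gives a high-probability version in terms of the effective dimension. It also holds for sign and sparse sketches, with the same leading constant.

Proposition~\ref{prop:lower} shows that the threshold $m+2$ and the leading constant in \eqref{eq:main} are optimal. It also shows that the order of the correction term cannot be improved in general.

The proofs have two main ingredients. The first is a sharp tail bound for one operator, obtained from a barrier potential that interpolates between the resolvent and the exponential. The second is a covering bound for the field that does not depend on the dimension. It comes from approximating the resolvent by the kernel of a truncated determinantal process.

\subsection{Organization}
Section~\ref{sec:setup} defines the transported approximation and records its basic properties. Section~\ref{sec:errors} proves the error bounds, and Section~\ref{sec:lower} discusses their optimality. Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app} contains the proof of the tail bound for one operator.

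\subsection{Notation}
We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm. A PSD operator $H$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and effective dimension $d_\gamma(H):=\sum_j\lambda_j/(\lambda_j+\gamma)$, where $\gamma>0$. The $j$th elementary symmetric function of its eigenvalues is $e_j(H)$, a homogeneous polynomial of degree $j$ in the entries of $H$. Throughout, $\ell\ge3$, $1\le p\le\ell-1$ and $k=\ell-p$. The letters $C,C',c$ denote positive absolute constants, whose values may change from line to line.

\section{Transported Nystr\"om approximation and its properties}\label{sec:setup}
This section specifies the fields and sketches under consideration and collects the identities used later.

\subsection{Operator fields and sketching}
Let $\cX\subset\mathcal M$ and let $\cH_x$ be PSD for $x\in\cX$. Fix a Euclidean space $V$ and linear maps $\cT_x:V\to\mathrm T_x\mathcal M$ with $\cT_x\cT_x^*=\mathrm{Id}_x$. For example, $V$ may be a reference tangent space and $\cT_x$ an isometric vector transport. For an embedded submanifold, $V$ may be the ambient space and $\cT_x$ the tangent projection. All these objects are fixed before the sketch is drawn.

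Given $\Omega:\R^\ell\to V$ with columns $\omega_1,\dots,\omega_\ell$, set $\Omega_x:=\cT_x\Omega$ and
\[
\widehat\cH_x:=\cH_x\Omega_x(\Omega_x^*\cH_x\Omega_x)^\dagger\Omega_x^*\cH_x .
\]
This is the approximation of~\cite{Nie} for the subspace $\range(\Omega_x)$. For a PSD operator $H$ on $V$ and $\rho\ge0$, define the regularized residual
\[
E_\rho(H):=H-H\Omega(\Omega^*H\Omega+\rho I)^\dagger\Omega^*H .
\]
The pullback $H_x:=\cT_x^*\cH_x\cT_x$ has the same nonzero eigenvalues as $\cH_x$, and $\|\cH_x-\widehat\cH_x\|=\|E_0(H_x)\|$.

\begin{definition}[Complexity of a field]
Let $m,D\ge1$ be integers. The field has \emph{complexity $(m,D)$} if there is a polynomial map $P$ of total degree at most $D$, from $\R^m$ to the self-adjoint operators on $V$, such that every $H_x$ is a scalar multiple of a value of $P$.
\end{definition}

\begin{remark}
Rational fields are included, after clearing a common denominator. A single operator has complexity $(1,1)$. On the manifold of positive definite matrices with the log-Euclidean metric, the covariance operator of principal geodesic analysis is quadratic in the logarithm of the base point. It therefore has complexity $(m,2)$ on every $m$-dimensional totally geodesic submanifold. On the unit sphere, a polynomial $f$ of degree $r$ has Hessian
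\[
(I-xx^*)\big(\nabla^2f(x)-\ip{x}{\nabla f(x)}I\big)(I-xx^*).
\]
This gives complexity $(m+1,r+4)$ on the part of a great $m$-sphere where the Hessian is PSD.

In upper bounds we may enlarge the family to all PSD multiples of values of $P$. The suprema below are then semialgebraic functions of $\Omega$, and hence measurable.
\end{remark}

\begin{definition}[$\kappa$-sketch]
Let $\kappa\ge2$. We call $\Omega$ a \emph{$\kappa$-sketch} if its entries in some orthonormal basis of $V$ are independent and each entry $w$ satisfies
\[
\E w=0,\qquad \E w^2=1,\qquad \E w^4\le\kappa+1,\qquad \E e^{w^2/(3\kappa)}\le2 .
\]
\end{definition}

Gaussian and random sign matrices are $2$-sketches. Under the Haar--Grassmann condition of~\cite{Nie}, the range of the sketch is uniform on the Grassmannian, as is the range of a Gaussian matrix. By \eqref{eq:var} below, $E_0(H)$ depends on $\Omega$ only through its range. We may therefore take $\Omega$ to be standard Gaussian whenever we speak of Haar--Grassmann sketching.

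\subsection{Basic properties}
The next proposition expresses the error through a smallest eigenvalue. It also allows us to replace $H$ by an operator of norm less than one.

\begin{proposition}\label{prop:basic}
Let $H\ne0$ be PSD, let $A$ be its inverse on $\range(H)$, and let $\Pi$ be the orthogonal projection onto $\range(H)$.
\begin{enumerate}
\item[\rm(i)] For $\rho\ge0$ and $u\in V$,
\begin{equation}\label{eq:var}
\ip{u}{E_\rho(H)u}=\min_{a\in\R^\ell}\big\{\ip{u-\Omega a}{H(u-\Omega a)}+\rho|a|^2\big\}.
\end{equation}
\item[\rm(ii)] For $\rho>0$, $\|E_\rho(H)\|^{-1}=\lambda_{\min}(A+\rho^{-1}\Pi\Omega\Omega^*\Pi)$, computed on $\range(H)$. For $\rho\ge0$, the operator $B=H(H+I)^{-1}$ satisfies
\begin{equation}\label{eq:HB}
\|E_\rho(B)\|=\frac{\|E_\rho(H)\|}{1+\|E_\rho(H)\|}.
\end{equation}
\item[\rm(iii)] If $\|E_0(H)\|>t>0$, there is a unit vector $v\in\range(H)$ with $\Omega^*v=0$ and $\ip{v}{Av}\le1/t$.
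\end{enumerate}
\end{proposition}

\begin{proof}
(i) The minimum is attained at $a=(\Omega^*H\Omega+\rho I)^\dagger\Omega^*Hu$.

(ii) The first claim follows from the Woodbury formula, since $H\Omega=H\Pi\Omega$. The inverse of $B$ on $\range(H)$ is $A+I$, which gives \eqref{eq:HB} for $\rho>0$. By (i), $E_\rho\to E_0$ as $\rho\downarrow0$.

(iii) Let $v$ be a unit eigenvector of $E_0(H)$ with eigenvalue $\mu>t$. Put $w=v-\Omega a$, where $a$ is the minimizer in (i). Then $\mu v=Hw$, $\Omega^*Hw=0$ and $\ip{v}{Av}=\ip{w}{Hw}/\mu^2=1/\mu$.
\end{proof}

\begin{lemma}\label{lem:moment}
If $\omega$ is a column of a $\kappa$-sketch and $M,N$ are PSD, then $\E\ip{\omega}{M\omega}=\tr M$ and
\begin{equation}\label{eq:moment}
\E\big[\ip{\omega}{M\omega}\ip{\omega}{N\omega}\big]\le\tr M\,\big(\tr N+\kappa\|N\|\big).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is immediate. If $\mu_i$ are the fourth moments of the entries, the left side of \eqref{eq:moment} equals $\tr M\tr N+2\tr(MN)+\sum_i(\mu_i-3)M_{ii}N_{ii}$. Now use $\tr(MN)\le\|N\|\tr M$ and $\mu_i-3\le\kappa-2$.
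\end{proof}

\section{Approximation errors}\label{sec:errors}
We first treat a fixed operator and then discretize the field. The uniform bounds follow, first in probability and then in expectation.

\subsection{A fixed operator}
A union bound over many operators requires an exponential tail. The following estimate provides one without a loss in the leading constant. It is proved in Appendix~\ref{app}, using only Lemma~\ref{lem:moment} and the independence of the columns.

\begin{theorem}\label{thm:point}
Let $\Omega$ be a $\kappa$-sketch, let $H\neq0$ be PSD, and let $\gamma,\rho>0$ and $L\ge\log\ell$. Put $\nu=d_\gamma(H)+\rho/\gamma$ and $q=\ell-\nu$. If $q>49\kappa L$, then with probability at least $1-\ell e^{-L}$,
\[
\|E_\rho(H)\|\le\frac{\gamma\nu}{q-7\sqrt{\kappa qL}} .
\]
\end{theorem}

For small oversampling at a single point, two known Gaussian estimates can be combined to improve \eqref{eq:source}.

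\begin{proposition}\label{prop:smallp}
Under Haar--Grassmann sketching, $\E\|E_0(H)\|\le14\,\ell\,T_k(H)/(p^2-1)$ for every PSD operator $H$ and every $p\ge2$.
\end{proposition}

\begin{proof}
Let $R_n$ be the residual of $H$ for the first $n$ columns. By~\cite[Theorem~4.1]{TYUC},
\[
\E\tr R_n\le\frac{n-1}{n-k-1}\,T_k(H)\qquad(n\ge k+2).
\]
Taking $n=\ell$ proves the claim for $p\le13$.

Gordon's inequality, in the form of~\cite[Theorem~3]{TOH}, implies the following. The kernel of a standard Gaussian matrix with $s$ rows meets a compact set $S$ of unit vectors with probability at most $2\P(\chi_s\le\max_{v\in S}\ip{h}{v})$, where $h$ is a standard Gaussian vector and $\chi_s$ is an independent chi variable. With Proposition~\ref{prop:basic}(iii), this gives $\P(\|R_s\|>t)\le2\P(\ip{h}{Hh}\ge t\chi_s^2)$. Hence $\E\|R_s\|\le2\tr H/(s-2)$ for $s\ge3$.

By \eqref{eq:var}, $R_\ell$ is the residual of $R_n$ for the last $\ell-n$ columns. For $p\ge14$, choose $n=k+1+\lfloor(p-3)/2\rfloor$. Then
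\[
\E\|R_\ell\|\le\frac{2(n-1)T_k(H)}{(n-k-1)(\ell-n-2)}\le\frac{8\ell\,T_k(H)}{(p-2)(p-4)}\le\frac{14\ell\,T_k(H)}{p^2-1}.\qedhere
\]
\end{proof}

\subsection{Discretization of a field}
For a self-adjoint operator $X$ on $V$, define a Hilbert norm and a random norm by
\[
\|X\|_\circ^2:=\|X\|_{\rm HS}^2+(\tr X)^2,\qquad
\|X\|_\Omega:=\|X\|+\|X\Omega\|+\|\Omega^*X\Omega\| .
\]
A set is \emph{$\eta$-separated} if its pairwise $\|\cdot\|_\circ$-distances exceed $\eta$.

Let $n\ge2$. We say that a set $\fB$ of operators has \emph{type $(m,D,n)$} if there are an operator-valued polynomial $P$ and a scalar polynomial $Q$ on $\R^m$, both of degree at most $D$, such that every $B\in\fB$ satisfies
\[
\tr B\le n,\qquad B=H(H+I)^{-1},\qquad H=P(\xi)/Q(\xi)\succeq0
\]
for some $\xi$ with $Q(\xi)\neq0$.

As a rational function of $\xi$, the operator $B$ has a degree that grows with $\dim V$. To remove this dependence, we view $B$ as the marginal kernel of a determinantal process~\cite{KT} and condition that process to have few points. We then count separated points by random tests, in the manner of Dudley~\cite{Dudley}.

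\begin{lemma}\label{lem:cover}
If $\fB$ has type $(m,D,n)$ and $0<\eta\le1/2$, then every $\eta$-separated subset of $\fB$ has at most
$\big(CDn^2\,\eta^{-1}\log^2(Dn/\eta)\big)^m$
elements.
\end{lemma}

\begin{proof}
Fix $B\in\fB$, and let $\lambda_i$ be the eigenvalues of the corresponding $H$. Let $S$ be a random set that contains each index $i$ independently with probability $\lambda_i/(1+\lambda_i)$. The probability of a given set is then proportional to the product of its $\lambda_i$. For an even integer $r\ge2$, put
\[
B^{(r)}:=\frac{\sum_{j=1}^r\sum_{a=1}^j(-1)^{a-1}e_{j-a}(H)H^a}{\sum_{j=0}^re_j(H)} .
\]
We have $\sum_{a=1}^j(-1)^{a-1}e_{j-a}(H)\lambda_i^a=\lambda_i\,e_{j-1}((\lambda_b)_{b\ne i})$. Hence $B$ and $B^{(r)}$ have common eigenvectors, with eigenvalues $\P(i\in S)$ and $\P(i\in S\mid |S|\le r)$, respectively. The difference of these two numbers is
\[
\P(i\in S,\ |S|>r)-\P(|S|>r)\,\P(i\in S\mid|S|\le r).
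\]
Summing absolute values over $i$ bounds the trace norm of $B-B^{(r)}$ by
\[
2\,\E\big[|S|\mathbf 1_{|S|>r}\big]\le2^{1-r}\,\E4^{|S|}\le2^{1-r}e^{3n}.
\]
Thus there is an even $r\le C(n+\log(1/\eta))$ with $\|B-B^{(r)}\|_\circ\le\eta/4$ for all $B\in\fB$. After multiplication by $Q(\xi)^r$, the numerator and denominator of $B^{(r)}$ are polynomials in $\xi$ of degree at most $rD$. The denominator is positive at all parameters under consideration.

Now take $N$ points of $\fB$ that are $\eta$-separated. We may assume that $a:=m^{-1}\log N\ge1$. Their truncations $X_1,\dots,X_N$ are $\eta/2$-separated and satisfy $\|X_i\|_\circ\le2n$. Append the coordinate $2n$ to each of them. The resulting vectors have length at most $2\sqrt2\,n$, and the line through any two of them is at distance at least $2n$ from the origin. The sine of the angle between any two is therefore at least $\eta/(8n)$.

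A standard Gaussian linear functional gives opposite signs to such a pair with probability at least $\eta/(8\pi n)$. By a union bound, there exist $s=\lceil16\pi n\eta^{-1}\log N\rceil\ge m$ functionals that assign distinct sign vectors, without zeros, to the $N$ points. These are sign vectors of $s$ polynomials of degree at most $rD$ in $m$ variables. Warren's theorem~\cite{Warren} bounds the number of such sign vectors by $(4erDs/m)^m$.

Consequently $e^a\le Ka$ with $K=CrDn/\eta$. Since $a\le e^{a/2}$, we get $a\le2\log K$, and so $N\le(2K\log K)^m$.
\end{proof}

A standard chaining argument transfers this estimate to the random norm.

\begin{lemma}\label{lem:chain}
Let $\Omega$ be a $\kappa$-sketch and let $u\ge1$. For every self-adjoint $X$,
\begin{equation}\label{eq:HW}
\P\big(\|X\|_\Omega>C\kappa\ell^2u\,\|X\|_\circ\big)\le2e^{-u}.
\end{equation}
Let $\fB$ have type $(m,D,n)$, let $0<\eta\le1/2$, and let $\cN$ be a maximal $\eta$-separated subset of $\fB$. With probability at least $1-e^{-u}$, for every $B\in\fB$ there is $B'\in\cN$ with
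\[
\|B-B'\|_\Omega\le C\kappa\ell^2\eta\,\big(u+m\log(Dn/\eta)\big).
\]
\end{lemma}

\begin{proof}
By the Hanson--Wright inequality~\cite{RV}, a centered quadratic form in the entries of $\Omega$, with coefficient matrix $M$, has subexponential norm at most $C\kappa\|M\|_{\rm HS}$. Apply this to $\ip{\omega_i}{X\omega_j}$, whose mean is $\delta_{ij}\tr X$, and to $|X\omega_i|^2$, whose mean is $\|X\|_{\rm HS}^2$. It follows that $\ip{\omega_i}{X\omega_j}$ and $|X\omega_i|$ have subexponential norm at most $C\kappa\|X\|_\circ$. Summing over $i$ and $j$ proves \eqref{eq:HW}.

Let $\cN_0=\cN$, and for $j\ge1$ let $\cN_j$ be a maximal $2^{-j}\eta$-separated subset of $\fB$. Link each point of $\cN_j$ to a point of $\cN_{j-1}$ within distance $2^{1-j}\eta$. Apply \eqref{eq:HW} to these links with $u_j=u+j+1+\log|\cN_j|$. The total failure probability is at most $e^{-u}$.

Lemma~\ref{lem:cover} gives $\log|\cN_j|\le Cm\log(2^jDn/\eta)$, and hence $\sum_j2^{-j}u_j\le C(u+m\log(Dn/\eta))$. Following the links proves the claim for $B\in\bigcup_j\cN_j$. This union is dense in $\fB$ and $\cN$ is finite, so the claim extends to $\fB$.
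\end{proof}

\subsection{Uniform errors in probability}
Although $E_0$ is not continuous, it is controlled by the regularized residual of any nearby operator.

\begin{lemma}\label{lem:perturb}
If $0\preceq B,B'\preceq I$ and $0<\rho\le1$, then $\|E_0(B)\|\le\|E_\rho(B')\|+2\rho^{-1}\|B-B'\|_\Omega$.
\end{lemma}

\begin{proof}
For a unit vector $u$, let $a$ be the minimizer in \eqref{eq:var} for $E_\rho(B')$. Then $\rho|a|^2\le\ip{u}{B'u}\le1$. Use the same $a$ for $E_0(B)$. With $X=B-B'$, this gives
\[
\ip{u}{E_0(B)u}\le\ip{u}{E_\rho(B')u}+\|X\|+2|a|\,\|X\Omega\|+|a|^2\|\Omega^*X\Omega\|.\qedhere
\]
\end{proof}

\begin{theorem}[Uniform error for $\kappa$-sketches]\label{thm:uniform}
Let the field have complexity $(m,D)$, let $\Omega$ be a $\kappa$-sketch, and let $0<\delta<1$. Put $L=m\log(\ell D)+\log(1/\delta)$. With probability at least $1-\delta$, both of the following statements hold for all $x\in\cX$.
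\begin{enumerate}
\item[\rm(i)] For every $\gamma>0$ with $q:=\ell-d_\gamma(\cH_x)\ge C\kappa L$,
\[
\|\cH_x-\widehat\cH_x\|\le\Big(1+C\sqrt{\frac{\kappa L}{q}}\Big)\frac{\gamma\,d_\gamma(\cH_x)}{\ell-d_\gamma(\cH_x)} .
\]
\item[\rm(ii)] For every $p\ge C\kappa L$,
\[
\|\cH_x-\widehat\cH_x\|\le\Big(1+C\sqrt{\frac{\kappa L}{p}}\Big)\frac{T_k(\cH_x)}{(\sqrt\ell-\sqrt k)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix an integer $j$ with $C_1\kappa L\le j\le\ell$, where $C_1$ is a sufficiently large absolute constant. The other constants in the proof do not depend on $C_1$. For each pair $(x,\gamma)$ with $H_x\ne0$ and $q\ge j$, normalize by setting
\[
H=\frac{q}{\gamma\,d_\gamma(H_x)}H_x,\qquad \gamma'=\frac q{\ell-q}.
\]
Then $d_{\gamma'}(H)=\ell-q$ and $\gamma'd_{\gamma'}(H)=q$. Let $\fB_j$ be the set of the resulting operators $B=H(H+I)^{-1}$. Since
\[
\tr B=d_1(H)\le\max\{1,\gamma'\}\,d_{\gamma'}(H)\le\ell,
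\]
the set $\fB_j$ has type $(m+1,D+1,\ell)$. The additional parameter is the scalar multiple.

Take $\eta=\ell^{-6}$ and $\rho=\ell^{-2}$, and let $\cN$ be a maximal $\eta$-separated subset of $\fB_j$. Lemma~\ref{lem:cover} gives $\log|\cN|\le Cm\log(\ell D)$. Apply Lemma~\ref{lem:chain} with $u=\log(2\ell/\delta)$. With probability at least $1-\delta/(2\ell)$, each $B\in\fB_j$ is within $\|\cdot\|_\Omega$-distance $C\kappa L\ell^{-4}\le\ell^{-3}$ of $\cN$. On this event, Lemma~\ref{lem:perturb} gives
\begin{equation}\label{eq:transfer}
\sup_{B\in\fB_j}\|E_0(B)\|\le\max_{B'\in\cN}\|E_\rho(B')\|+\frac2\ell .
\end{equation}

For each point of $\cN$, fix a pair $(H,\gamma')$ that produces it. Apply Theorem~\ref{thm:point} to this pair with $L'=\log(2\ell^2|\cN|/\delta)\le CL$. Here $\gamma'\nu=q+\rho$ and $\ell-\nu=q-\rho/\gamma'\ge q-1/\ell$. Thus, with probability at least $1-\delta/(2\ell)$, all these operators satisfy
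\[
\|E_\rho(H)\|\le1+\varepsilon,\qquad \varepsilon:=C\sqrt{\kappa L/j}\le1 .
\]
By \eqref{eq:HB}, the right side of \eqref{eq:transfer} is then at most $1/2+\varepsilon/4+2/\ell$. A second use of \eqref{eq:HB} gives $\|E_0(H)\|\le1+C\sqrt{\kappa L/j}$ for every normalized $H$. Take a union bound over $j$, and use $j=\lfloor q\rfloor$ for each pair $(x,\gamma)$.

(ii) Let $T>T_k(\cH_x)$ and $\gamma=T/(\sqrt{k\ell}-k)$. Then $d_\gamma(\cH_x)\le k+T/\gamma=\sqrt{k\ell}$. Hence $q\ge\ell-\sqrt{k\ell}\ge p/2$ and
\[
\frac{\gamma\,d_\gamma(\cH_x)}{q}\le\frac{T\sqrt{k\ell}}{(\sqrt{k\ell}-k)(\ell-\sqrt{k\ell})}=\frac T{(\sqrt\ell-\sqrt k)^2}.
\]
Apply (i) and let $T\downarrow T_k(\cH_x)$.
\end{proof}

\begin{remark}
Let each entry of $\Omega$ equal $\pm\sqrt{\ell/\zeta}$ with probability $\zeta/(2\ell)$ each, and zero otherwise. This is a $\kappa$-sketch with $\kappa=\max\{2,\ell/\zeta\}$. Let $p\ge\ell/2$ and $0<\varepsilon<1$. The factor in parentheses in (ii) is at most $1+\varepsilon$ whenever $C\varepsilon^{-2}L\le\zeta\le\ell$. The required average number $\zeta$ of nonzeros per coordinate does not depend on the dimension.
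\end{remark}

\subsection{Uniform errors in expectation}
A discrete sketch can miss a leading eigenvector with positive probability. For bounds in expectation we therefore return to Haar--Grassmann sketching. The next proposition shows that, in the far tail, each parameter costs at most one sketch vector. It relies on the exact exponent $m$ in Lemma~\ref{lem:cover}. To avoid an additional scaling parameter, we normalize by the ratio $e_{k+1}/e_k$, which is familiar from volume sampling~\cite{DRVW}.

\begin{proposition}\label{prop:tail}
Let the field have complexity $(m,D)$ and let $p\ge m+2$. Under Haar--Grassmann sketching,
\[
\P(Z_p>t)\le(\ell D\log t)^{Cp}\;t^{-(p+1-m)/2}\qquad\text{for all }t\ge\ell D .
\]
\end{proposition}

\begin{proof}
Every set of $k+1$ indices contains an index larger than $k$, and the eigenvalues outside any set of $k$ indices sum to at least $T_k$. Hence $e_{k+1}\le e_kT_k\le(k+1)e_{k+1}$. For each $x$ with $T_k(H_x)>0$, put
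\[
H=\frac{e_k(H_x)}{e_{k+1}(H_x)}H_x,\qquad\text{so that}\qquad1\le T_k(H)\le\ell .
\]
Then $Z_p$ is at most the supremum of $\|E_0(H)\|$ over these $H$. The normalization is invariant under scaling, so $H=e_k(P(\xi))P(\xi)/e_{k+1}(P(\xi))$ for some $\xi$. The set $\fB$ of the operators $B=H(H+I)^{-1}$ therefore has type $(m,\ell D,2\ell)$.

Let $\eta=t^{-1/2}$, and let $\cN$ be a maximal $\eta$-separated subset of $\fB$. Apply the second part of Lemma~\ref{lem:chain} with $u=\ell\log t$, and apply \eqref{eq:HW} to each point of $\cN$ with $u=\ell\log t+\log(2|\cN|)$. Together with Lemma~\ref{lem:cover} and $m\le\ell$, this gives a number $\Gamma=(\ell D\log t)^C$ with the following properties. First, $|\cN|\le(\Gamma/\eta)^m$. Second, outside an event of probability $2t^{-\ell}$, every $B\in\fB$ has a partner $B'\in\cN$ with
\begin{equation}\label{eq:good}
\|B-B'\|_\Omega\le\Gamma\eta,\qquad\|B\|_\Omega\le\Gamma,\qquad\|B'\|_\Omega\le\Gamma .
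\end{equation}
Put $\tau=12\ell\Gamma^2\eta$. We may assume that $\tau\le1$, since otherwise the asserted bound exceeds one for a suitable $C$.

Suppose that \eqref{eq:good} holds and that $\|E_0(H)\|>t$. Take $v$ from Proposition~\ref{prop:basic}(iii). On $\range(H)$ we have $B^{-1}(I-B)^2\preceq B^{-1}(I-B)=A$. Thus $(I-B)v=B^{1/2}v'$ with $|v'|\le\eta$. Since $\Omega^*v=0$, it follows that
\[
|(I-B)v|\le\eta,\qquad|\Omega^*Bv|=|\Omega^*B^{1/2}v'|\le\Gamma\eta .
\]
By \eqref{eq:good}, both $|(I-B')v|$ and $|\Omega^*B'v|$ are at most $2\Gamma\eta$.

Let $U'$ be the span of $k$ leading eigenvectors of $B'$, fixed in advance for each $B'\in\cN$. Write $v=v_1+v_2$ with $v_1\in U'$ and $v_2\perp U'$. On the complement of $U'$ we have $I-B'\succeq(\ell+1)^{-1}I$, and so $|v_2|\le4\ell\Gamma\eta$. The vector $w=B'v_1=B'v-B'v_2$ lies in $U'$ and satisfies
\[
|w-v|\le6\ell\Gamma\eta\le\tfrac12,\qquad|\Omega^*w|\le6\ell\Gamma^2\eta=\tfrac\tau2 .
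\]
Hence the restriction of $\Omega^*$ to $U'$ has a singular value at most $\tau$.

For a fixed $B'$, this restriction is an $\ell\times k$ standard Gaussian matrix. A singular value at most $\tau$ forces one of its columns to lie within $\sqrt k\,\tau$ of the span of the others. Each such distance is a $\chi_{p+1}$ variable. The probability is therefore at most $k(\sqrt k\,\tau)^{p+1}\le(\ell\tau)^{p+1}$. A union bound over $\cN$ gives
\[
\P(Z_p>t)\le2t^{-\ell}+(\Gamma/\eta)^m(12\ell^2\Gamma^2\eta)^{p+1},
\]
which implies the claim.
\end{proof}

\begin{theorem}[Uniform error under Haar--Grassmann sketching]\label{thm:main}
Let the field have complexity $(m,D)$, and let all approximations be formed from one transported Haar--Grassmann sketch of size $\ell=k+p$. Let $Z_p$ be as in \eqref{eq:Z}.
\begin{enumerate}
\item[\rm(i)] If $p\ge m+2$, then $\E Z_p\le(\ell D)^{Cp/(p-m-1)}$.
\item[\rm(ii)] If $p\ge Cm\log(\ell D)$, then
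\[
\E Z_p\le\Big(1+C\sqrt{\frac{m\log(\ell D)}p}\Big)\frac1{(\sqrt\ell-\sqrt k)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $a=(p-m-1)/2\ge1/2$. In Proposition~\ref{prop:tail}, use $\log t\le t^\beta/\beta$ with $\beta=a/(2Cp)$. This gives $\P(Z_p>t)\le(\ell D)^{C'p}\,t^{-1-a/2}$ for $t\ge\ell D$, where we may take $C'\ge1$. Set $t_0=(\ell D)^{2(C'p+2)/a}$. Integration yields
\[
\E(Z_p-t_0)_+\le\frac2a(\ell D)^{-2}\le\frac4{\ell^2}.
\]
Hence $\E Z_p\le t_0+1$.

(ii) Now $a\ge p/4$, so that $t_0\le(\ell D)^C$. Apply Theorem~\ref{thm:uniform}(ii) with $\kappa=2$ and $\delta=1/(\ell^2t_0)$, for which $L\le Cm\log(\ell D)$. Let $b$ be the resulting bound on $Z_p$. Then
\[
\E Z_p\le b+t_0\,\P(Z_p>b)+\E(Z_p-t_0)_+\le b+\frac5{\ell^2}.
\]
The last term is absorbed into the correction, because $(\sqrt\ell-\sqrt k)^{-2}\ge1/\ell$.
\end{proof}

\section{Optimality of the approximation errors}\label{sec:lower}
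This section examines the constant, the threshold and the correction term in Theorem~\ref{thm:main}. Let $\cW(\ell,p,m,D)$ be the supremum of $\E Z_p$ under Haar--Grassmann sketching, taken over all fields of complexity $(m,D)$ on manifolds of any dimension. The examples use two-level spectra, as in~\cite{WC,EW}, with a leading eigenspace that moves with the parameter.

\begin{proposition}\label{prop:lower}
The following statements hold.
\begin{enumerate}
\item[\rm(i)] If $\ell\to\infty$ and $k/\ell\to\alpha\in(0,1)$, then $\liminf(\sqrt\ell-\sqrt k)^2\,\cW(\ell,p,m,D)\ge1$. Constant fields suffice.
\item[\rm(ii)] If $D\ge2$ and $p\le m+1$, then $\cW(\ell,p,m,D)=\infty$.
\item[\rm(iii)] If $\ell\ge C$, $D\ge\ell^2$ and $m\log(\ell D)\le\ell$, then
\[
\cW(\ell,\ell-1,m,D)\ge\Big(1+c\sqrt{\frac{m\log(\ell D)}\ell}\Big)\frac1{(\sqrt\ell-1)^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
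Take $\mathcal M=V=\R^n\oplus\R^N$ with the identity transport, and let $H_\xi=NJ_\xi\oplus N^{-1}I_N$. Here each $J_\xi$ is PSD of rank $k$, with nonzero eigenvalues at least one. Then $T_k(H_\xi)=1$. Let $G_1$ and $G_2$ be the two blocks of the Gaussian sketch. The number $\sigma_N=\lambda_{\min}(G_2^*G_2/N)$ tends to one almost surely as $N\to\infty$.

For a unit vector $v\in\range(J_\xi)$ and any $a\in\R^\ell$,
\[
\ip{v-\Omega a}{H_\xi(v-\Omega a)}\ge N\big(1-\ip{G_1^*v}{a}\big)^2+\sigma_N|a|^2\ge\Big(\frac1N+\frac{|G_1^*v|^2}{\sigma_N}\Big)^{-1},
\]
where the last step is the Cauchy--Schwarz inequality. By \eqref{eq:var} and Fatou's lemma,
\begin{equation}\label{eq:lower}
\cW\ge\E\sup\Big\{|G_1^*v|^{-2}:\ |v|=1,\ v\in\textstyle\bigcup_\xi\range(J_\xi)\Big\}.
\end{equation}

(i) Take $n=k$ and $J_\xi=I_k$. Then $\lambda_{\min}(G_1G_1^*)/\ell\to(1-\sqrt\alpha)^2$ almost surely~\cite{Silverstein}, and Fatou's lemma applies again.

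(ii) Take $n=k+m$ and $J_\xi=I_{k-1}\oplus u_\xi u_\xi^*$, where $u_\xi=(1,\xi)\in\R^{m+1}$. The union of the ranges is dense in $\R^n$, so the supremum in \eqref{eq:lower} equals $1/\lambda_{\min}(G_1G_1^*)$. This is infinite if $p<m$. Otherwise it is at least the inverse squared distance from one row of $G_1$ to the span of the others. That quantity has the law of $\chi_{p-m+1}^{-2}$, whose mean is infinite for $p-m+1\le2$.

(iii) Let $r=\lfloor D/2\rfloor$ and $n=\binom{m+r}m$. Let the coordinates of $u(\xi)\in\R^n$ be a Lagrange basis of the polynomials of degree at most $r$. Take $J_\xi=u(\xi)u(\xi)^*$, with $\xi$ ranging over the interpolation nodes. Then \eqref{eq:lower} and Jensen's inequality give $\cW\ge1/\E\min_{i\le n}Y_i$, where the $Y_i$ are independent $\chi_\ell^2$ variables.

Put $\varepsilon=\frac12\sqrt{m\log(\ell D)/\ell}\le\frac12$. Since $n\ge(r/m)^m\ge(\sqrt D/3)^m$ and $\ell D\le D^{3/2}$, we have $n-1\ge4e^{\ell\varepsilon^2}$ for $\ell\ge C$. The law $N(0,(1-\varepsilon)I_\ell)$ gives probability at least $1/2$ to the set $\{|w|^2\le(1-\varepsilon)\ell\}$. Its relative entropy with respect to $N(0,I_\ell)$ is at most $\ell\varepsilon^2/2$. The data-processing inequality therefore gives
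\[
\P\big(Y_i\le(1-\varepsilon)\ell\big)\ge\tfrac14e^{-\ell\varepsilon^2}.
\]
Thus one of $Y_1,\dots,Y_{n-1}$ is at most $(1-\varepsilon)\ell$ with probability at least $1/2$. On the complementary event, bound the minimum by $Y_n$. This gives $\E\min_iY_i\le(1-\varepsilon/2)\ell$, and so
\[
(\sqrt\ell-1)^2\,\cW\ge(1+\varepsilon/2)(1-2/\sqrt\ell).
\]
The claim follows because $\varepsilon\sqrt\ell\ge\frac12\sqrt{\log\ell}$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
One transported sketch approximates an entire polynomial operator field, with an error at each point governed by the spectrum at that point. For degree at least two, the expected worst ratio has a bound valid for all such fields exactly when the oversampling is at least $m+2$. Oversampling much larger than $m\log(\ell D)$ gives the optimal constant for a single operator.

Several questions remain. We have not determined the order of $\cW$ when $p$ lies between $m+2$ and $m\log(\ell D)$. The correction term is shown to be optimal only for $k=1$ and $D\ge\ell^2$, and the factor $\log\ell$ may be removable for bounded degree. Finally, the family must be fixed before the sketch is drawn. An iteration whose search space is generated by the same sketch requires a separate analysis.

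\appendix
\section{Technical details for a fixed operator}\label{app}
This appendix proves Theorem~\ref{thm:point}. We work on $\range(H)$ and write $\omega_i$ for the projected columns, which still satisfy Lemma~\ref{lem:moment}. For a positive definite $A$ and $\rho>0$, put
\[
A_n:=A+\rho^{-1}\sum_{i\le n}\omega_i\omega_i^* .
\]
By Proposition~\ref{prop:basic}(ii), we need a lower bound on $\lambda_{\min}(A_\ell)$.

We use the barrier method of Batson, Spielman and Srivastava~\cite{BSS}, in the random form of Srivastava and Vershynin~\cite{SV}. Sharp spectral edges have been obtained from this method by adding corrective shifts of the barrier~\cite{CT,WL}. Here we instead replace the pole of the potential by an exponential. The following lemma makes this possible.

\begin{lemma}\label{lem:convex}
Let $\psi:\R\to(0,\infty)$ be convex and continuously differentiable with $\psi'>0$, and let $h=1/\psi$. For every self-adjoint $M$, every vector $\omega$ and every $\rho>0$,
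\[
\tr h(M)-\tr h(M+\rho^{-1}\omega\omega^*)\ge\frac{\ip{\omega}{(\psi'/\psi^2)(M)\,\omega}}{\rho+\ip{\omega}{(\psi'/\psi)(M)\,\omega}} .
\]
\end{lemma}

\begin{proof}
By continuity, we may assume that $M$ has simple eigenvalues $a_1<\dots<a_d$ and that all coordinates $w_j$ of $\omega$ in its eigenbasis are nonzero. Put $a_{d+1}=\infty$ and $\tilde\omega=\psi'(M)^{1/2}\omega$, and define
\[
f(t)=\rho+\sum_j\frac{w_j^2}{a_j-t},\qquad\tilde f(s)=\rho+\sum_j\frac{\psi'(a_j)w_j^2}{\psi(a_j)-s}.
\]
The eigenvalues of $M+\rho^{-1}\omega\omega^*$ are the zeros $t_i\in(a_i,a_{i+1})$ of $f$. Those of $\psi(M)+\rho^{-1}\tilde\omega\tilde\omega^*$ are the zeros $s_i\in(\psi(a_i),\psi(a_{i+1}))$ of $\tilde f$. For $t\ne a$, convexity gives
\[
\frac{\psi'(a)}{\psi(a)-\psi(t)}-\frac1{a-t}=\frac{\psi(t)-\psi(a)-\psi'(a)(t-a)}{(\psi(a)-\psi(t))(a-t)}\ge0 .
\]
Thus $\tilde f(\psi(t_i))\ge f(t_i)=0$. Since $\tilde f$ increases on each interval, $\psi(t_i)\ge s_i$. Hence
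\[
\tr h(M+\rho^{-1}\omega\omega^*)\le\tr\big(\psi(M)+\rho^{-1}\tilde\omega\tilde\omega^*\big)^{-1},
\]
and the Sherman--Morrison formula completes the proof.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $z<\lambda_{\min}(A)$, $\phi=\rho+\tr(A-zI)^{-1}$, $1\le n\le\ell$ and $L\ge\log\ell$. With probability at least $1-\frac12\ell e^{-L}$,
\[
\lambda_{\min}(A_n)\ge z+\frac{n-4\sqrt{\kappa nL}}\phi .
\]
\end{lemma}

\begin{proof}
The claim is trivial unless $n>16\kappa L$. In that case put $\tau=2\sqrt{\kappa n/L}\le n$ and $\theta=\phi/\tau$, and define
\[
h(t)=\begin{cases}1/t,&t\ge1/\theta,\\ \theta e^{1-\theta t},&t\le1/\theta,\end{cases}\qquad w=-h' .
\]
The function $\psi=1/h$ satisfies the hypotheses of Lemma~\ref{lem:convex}, with $\psi'/\psi^2=w$ and $\psi'/\psi=w/h\le\min\{\theta,h\}$. The function $w$ is decreasing, and $\log w$ is $2\theta$-Lipschitz. Also, $h(t)\ge\theta e^{1-\theta t}$ for all $t$, and $h(t)\le1/t$ for $t>0$.

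Define the barriers $z_i$ by $\tr h(A_i-z_iI)=\phi-\rho$. Then $z\le z_0\le z_1\le\cdots$. Condition on the first $i$ columns, and write $\omega=\omega_{i+1}$, $\Delta=z_{i+1}-z_i$ and
\[
W=w(A_i-z_iI),\quad S=(w/h)(A_i-z_iI),\quad U=\frac{\ip{\omega}{W\omega}}{\tr W},\quad Q=\rho+\ip{\omega}{S\omega}.
\]
Lemma~\ref{lem:convex} and the monotonicity of eigenvalues give
\begin{align*}
\frac{U\tr W}Q&\le\tr h(A_{i+1}-z_{i+1}I)-\tr h(A_{i+1}-z_iI)\\
&=\int_0^\Delta\tr w\big(A_{i+1}-(z_i+t)I\big)\,dt\le\frac{e^{2\theta\Delta}-1}{2\theta}\,\tr W .
\end{align*}
Therefore $e^{-2\theta\Delta}\le1-2\theta U/R$, where $R=Q+2\theta U$.

We have $R=\rho+\ip{\omega}{N\omega}$ with $N=S+2\theta W/\tr W$. Here $\rho+\tr N\le\phi+2\theta$ and $\|N\|\le3\theta$. Hence \eqref{eq:moment} gives $\E[UR]\le\phi+4\kappa\theta$. Since $\E U=1$, the Cauchy--Schwarz inequality yields $\E[U/R]\ge1/(\phi+4\kappa\theta)$. Iterating over $i$, we obtain
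\[
\E e^{-2\theta(z_n-z)}\le\exp\Big(-\frac{2\theta n}{\phi+4\kappa\theta}\Big).
\]
Let $b=L+1-\log n$. By Markov's inequality, $z_n\ge z+n/(\phi+4\kappa\theta)-b/\theta$, except with probability $e^{-2b}\le\frac12\ell e^{-L}$. Moreover, $h(\lambda_{\min}(A_n)-z_n)\le\phi$ implies $\lambda_{\min}(A_n)\ge z_n-(\log\tau-1)/\theta$. Since $\tau\le n$, we conclude that
\[
\phi\,(\lambda_{\min}(A_n)-z)\ge\frac n{1+4\kappa/\tau}-\tau L\ge n-\frac{4\kappa n}\tau-\tau L=n-4\sqrt{\kappa nL}.\qedhere
\]
\end{proof}

Applied to all $\ell$ columns, this lemma loses about $\sqrt{\kappa\ell L}$ of them, which can exceed the oversampling. The next lemma treats the early columns more accurately. Each of them lowers the effective dimension by one, with a total loss of order $\kappa L$.

\begin{lemma}\label{lem:effective}
Let $y>0$, $\phi=\rho+\tr(A+yI)^{-1}$ and $L\ge\log\ell$, and suppose that $\nu_0:=y\phi\le\ell$. Put
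\[
\nu_i=\nu_0-i,\qquad y_i=\nu_i/\phi,\qquad u_i=y_i\big(\rho+\tr(A_i+y_iI)^{-1}\big).
\]
If $\nu_n\ge2$, then $u_n\le\nu_n+4\kappa L$ with probability at least $1-\frac14\ell e^{-L}$.
\end{lemma}

\begin{proof}
Let $r_i=u_i-\nu_i$, so that $r_0=0$. Fix $i<n$ and condition on the first $i$ columns. Write $\omega=\omega_{i+1}$, $\beta=1/\nu_i$, $G=y_i(A_i+y_iI)^{-1}\preceq I$ and $s=\tr G^2\le u_i$. Put
\[
F=\ip{\omega}{G^2\omega},\qquad Q=y_i\rho+\ip{\omega}{G\omega},\qquad Y=F/Q\in[0,1].
\]
Then $\E F=s$ and $\E Q=u_i$. The operator $G'=y_i(A_{i+1}+y_iI)^{-1}$ satisfies $0\preceq G'\preceq G$ and $\tr G'=\tr G-Y$. Replacing $y_i$ by $y_{i+1}=(1-\beta)y_i$ turns an eigenvalue $b$ of $G'$ into $(1-\beta)b/(1-\beta b)\le(1-\beta)b+\beta b^2$. Consequently,
\[
r_{i+1}\le(1-\beta)(r_i-Y)+\beta s .
\]
If $r_i<0$, this gives $r_{i+1}\le\beta u_i\le1$.

Suppose that $r_i\ge0$, so that $u_i\ge\nu_i$. Then $\beta s=(s/u_i)(1+\beta r_i)\le s/u_i+\beta r_i$, and hence
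\[
r_{i+1}\le r_i+X+\beta,\qquad X:=s/u_i-Y\in[-1,1].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:moment}, $\E Y\ge s^2/\E[FQ]\ge s/(u_i+\kappa)$. Thus $\E X\le\kappa\beta$. Next, $u_iX=(s-F)+Y(Q-u_i)$, and \eqref{eq:moment} bounds the variances of $F$ and $Q$ by $\kappa u_i$. Thus $\E X^2\le4\kappa\beta$. Using $e^t\le1+t+\frac34t^2$ for $|t|\le1$, together with $\kappa\ge2$, we get $\E e^{(X+\beta)/\kappa}\le e^{3\beta}$.

The two cases together give, unconditionally,
\[
\E e^{r_{i+1}/\kappa}\le e^{3/\nu_i}\,\E e^{r_i/\kappa}+2 .
\]
Since $\sum_{i<n}1/\nu_i\le\log(\nu_0/\nu_n)$, it follows that $\E e^{r_n/\kappa}\le(1+2n)(\nu_0/\nu_n)^3\le\ell^4/4$. Markov's inequality bounds $\P(r_n>4\kappa L)$ by $\frac14(\ell e^{-L})^4\le\frac14\ell e^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Let $A$ be the inverse of $H$ on its range and let $y=1/\gamma$. In the notation of Lemma~\ref{lem:effective}, $\nu_0=\nu$ and $\phi=\gamma\nu$. Put $n=\max\{0,\lfloor\nu-q\rfloor\}$. Then $0<\nu_n<q+1$, and $\nu_n\ge q$ if $n\ge1$. Since $q>98$, the number $n'=\ell-n=q+\nu_n$ of remaining columns satisfies $q\le n'\le2.02\,q$.

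With probability at least $1-\frac14\ell e^{-L}$,
\[
\rho+\tr(A_n+y_nI)^{-1}\le\phi\,(1+4\kappa L/q).
\]
This is trivial for $n=0$, and it follows from Lemma~\ref{lem:effective} for $n\ge1$. Conditionally on $A_n$, apply Lemma~\ref{lem:barrier} to the remaining columns, with $z=-y_n$. With total probability at least $1-\ell e^{-L}$,
\[
\phi\,\lambda_{\min}(A_\ell)\ge-\nu_n+\frac{n'-4\sqrt{\kappa n'L}}{1+4\kappa L/q}\ge q-4\sqrt{2.02\,\kappa qL}-8.08\,\kappa L\ge q-7\sqrt{\kappa qL}.
\]
The last step uses $\kappa L\le\sqrt{\kappa qL}/7$. Proposition~\ref{prop:basic}(ii) completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BW} R.~G. Baraniuk and M.~B. Wakin, \emph{Random projections of smooth manifolds}, Found. Comput. Math., 9 (2009), pp.~51--77.
\bibitem{BSS} J. Batson, D.~A. Spielman, and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012), pp.~1704--1721.
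\bibitem{CT} D. Chafa\"i and K. Tikhomirov, \emph{On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence}, Probab. Theory Related Fields, 170 (2018), pp.~847--889.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, \emph{Matrix approximation and projective clustering via volume sampling}, Theory Comput., 2 (2006), pp.~225--247.
\bibitem{Dudley} R.~M. Dudley, \emph{Central limit theorems for empirical measures}, Ann. Probab., 6 (1978), pp.~899--929.
\bibitem{EW} E.~N. Epperly and R.~J. Webber, \emph{Sharp analysis of sketched least squares and randomized low-rank approximation}, arXiv:2605.19096.
\bibitem{FTU} Z. Frangella, J.~A. Tropp, and M. Udell, \emph{Randomized Nystr\"om preconditioning}, SIAM J. Matrix Anal. Appl., 44 (2023), pp.~718--752.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011), pp.~217--288.
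\bibitem{HKNPU} A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich, \emph{Random sections of ellipsoids and the power of random information}, Trans. Amer. Math. Soc., 374 (2021), pp.~8691--8713.
\bibitem{KL} D. Kressner and H.~Y. Lam, \emph{Randomized low-rank approximation of parameter-dependent matrices}, Numer. Linear Algebra Appl., 31 (2024), e2576.
\bibitem{KT} A. Kulesza and B. Taskar, \emph{Determinantal point processes for machine learning}, Found. Trends Mach. Learn., 5 (2012), pp.~123--286.
\bibitem{LW} M. Lynch-Davies and M. Webb, \emph{Sketching outside the Hilbert space for the infinite-dimensional randomised SVD}, arXiv:2610.31333.
\bibitem{Nie} H. Nie, B. Gao, A. Han, P. Jawanpuria, B. Mishra, and Z. Wen, \emph{Nystr\"om approximation on manifolds}, arXiv:2605.14933.
\bibitem{RV} M. Rudelson and R. Vershynin, \emph{Hanson--Wright inequality and sub-Gaussian concentration}, Electron. Commun. Probab., 18 (2013), no.~82.
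\bibitem{SM} A.~K. Saibaba and A. Mi\k{e}dlar, \emph{Randomized low-rank approximations beyond Gaussian random matrices}, SIAM J. Math. Data Sci., 7 (2025), pp.~136--162.
\bibitem{Silverstein} J.~W. Silverstein, \emph{The smallest eigenvalue of a large dimensional Wishart matrix}, Ann. Probab., 13 (1985), pp.~1364--1368.
\bibitem{SV} N. Srivastava and R. Vershynin, \emph{Covariance estimation for distributions with $2+\varepsilon$ moments}, Ann. Probab., 41 (2013), pp.~3081--3111.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, \emph{Regularized linear regression: A precise analysis of the estimation error}, in Proc. 28th Conference on Learning Theory, 2015, pp.~1683--1709.
\bibitem{TYUC} J.~A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, \emph{Fixed-rank approximation of a positive-semidefinite matrix from streaming data}, in Advances in Neural Information Processing Systems 30, 2017.
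\bibitem{Warren} H.~E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc., 133 (1968), pp.~167--178.
\bibitem{WL} M. Webb and M. Lynch-Davies, \emph{Sharp tail bounds for the extreme singular values of sub-Gaussian matrices}, arXiv:2612.40048.
\bibitem{WC} R. Witten and E. Cand\`es, \emph{Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds}, Algorithmica, 72 (2015), pp.~264--281.
\bibitem{ZK} Y. Zhang and J. Kileel, \emph{Covering number of real algebraic varieties and beyond: Improved bounds and applications}, arXiv:2311.05116.
\end{thebibliography}

\end{document}
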